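# Trading Robustness Margin for Data in Rare-Event Control under Logical Constraints and Independent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many recorded trajectories are needed to enforce a signal temporal logic (STL) specification with violation probability at most $\varepsilon$ under an unknown disturbance law. Standard distribution-free methods need order $1/\varepsilon$. We assume that the disturbances are independent over time and that one of them can change the STL robustness by at most a known amount $b$. With confidence $1-\beta$, the returned input must satisfy the original chance constraint. It must also cost no more than any input that has an extra robustness margin $\delta$ at risk $(1-\eta)\varepsilon$. Let $m=\lfloor\delta/b\rfloor+1$, and consider $n$ pairs of inputs and behaviors of the other agents. For fixed $\eta\le 1/2$, small $\varepsilon$ and $\beta$, and $\log(n/\beta)\ge m$, we prove that the minimax number of trajectories has order
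$$\Big(\frac{\varepsilon^{-1/m}}{m}+\log\frac1\varepsilon\Big)\log\frac n\beta .$$
Without the last condition, the upper bound has an additional term of order $\varepsilon^{-1/m}$. The optimal exponent $1/m$ is attained by an explicit expectation-constrained program. For finite action sets, it is also attained by history-dependent feedback against reactive agents. The main tool is a two-sided hypercontractive inequality for products of empirical measures. The savings are in measured data, and we make no claim of computational efficiency.

## I. Introduction

A vehicle that merges into traffic may be required to violate its specification with probability below $10^{-9}$. Its disturbance law is unknown, and a billion test runs are out of reach. The controller must therefore be certified against failures that the data almost certainly do not contain.

Kordabad et al. [1] study such problems for an agent that interacts with uncontrollable agents under an STL specification. Following [2], they use concentration of measure (CoM) to replace the chance constraint by a tightened constraint on the expected robustness. They then estimate the expectation through a Wasserstein ball. This avoids observing rare failures, at three costs. A concentration function of the unknown law must be supplied. The tightening persists with infinite data. Finally, the Wasserstein radius decays as $M^{-1/\max\{Nn_x,2\}}$ for $M$ trajectories, horizon $N$ and state dimension $n_x$.

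This leaves a basic question open: *how much data can a given robustness margin replace?* We answer it without a CoM assumption, using the independence over time that is already part of the model in [1]. Values recorded in different trajectories can be recombined into new trajectories. A failure caused by many ordinary disturbances then becomes visible. A failure caused by a few unseen disturbances is absorbed by the margin. Overcoming the margin takes $m$ unseen disturbances, which suggests a residual risk of order $M^{-m}$. We prove that this is the correct exponent for every robustness function with bounded single-step influence.

**Related works.** Scenario optimization, sample approximation and conformal methods give distribution-free guarantees [3]–[6]. They treat a trajectory as one observation and use at least order $1/\varepsilon$ of them. Smaller counts are known when one can sample from a suitably designed auxiliary law [7], [8].

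The closest trade-off is the scaling method of Choi et al. [9], [10]. In [9], tightening bilinear constraints lowers the exponent of $1/\varepsilon$. The guarantee is asymptotic and requires a regularly varying log-density with known index. The closest statistical analysis is by Huang, Lam and Liu [11]. They study asymptotically how missing tail information affects rare-event estimates for i.i.d. sums. Our results are nonasymptotic, allow arbitrary nonconvex constraints with bounded influence, and come with lower bounds.

Recombination itself is not new. It appears in system reliability [12], Monte Carlo integration [13], and learning on product distributions with additive error [14]. Our proofs borrow the exponential of a Hamming-Lipschitz function from Talagrand [15], and tensorization by Minkowski's inequality from forward and reverse hypercontractivity [16], [17]. Restricting the function class to obtain hypercontractivity on arbitrary product spaces is also the theme of [18], for a different operator.

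**Contributions.** Under independence and bounded influence, we establish the following.

1. The product of the empirical marginals satisfies forward and reverse hypercontractive inequalities on functions with bounded ratios in each coordinate (Theorem 1). The constants do not depend on the law or the horizon.
2. An expectation-constrained program (ECP) is safe and loses only the margin $\delta$ and the risk factor $1-\eta$ (Theorem 2). For fixed $\eta$, its sample size scales as $m(\varepsilon^{-1/m}-1)$ in $\varepsilon$, with explicit constants.
3. For finitely many candidates, the minimax sample size is the one stated in the abstract, under the conditions given there (Theorems 3 and 4). A margin of $b$ turns $1/\varepsilon$ into $1/\sqrt\varepsilon$. A margin of $b\log(1/\varepsilon)/\log\log(1/\varepsilon)$ turns it into $\log(1/\varepsilon)$, and no horizon-independent margin does better.
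4. For finite action sets, the exponent $1/m$ extends to all history-dependent policies and all reactive agents, without discretizing the state (Theorem 5).

**Outline.** Section II introduces the model. Section III derives the ECP, and Section IV determines the optimal sample size. Section V treats feedback. Section VI gives two case studies, and Section VII concludes.

## II. Preliminaries

All functions are measurable, and logarithms are natural. We write $\mu f=\int f\,d\mu$ and $\|f\|_p=(\mu f^p)^{1/p}$, where $\mu$ is the true law of the argument of $f\ge0$. The symbols $\Pr$ and $\mathbb E$ refer to the data and any auxiliary randomness. For a positive random variable $X$ and $r\ne0$, let $[X]_r=(\mathbb EX^r)^{1/r}$.

### A. Dynamics

As in [1], the joint state of all agents starts from a known $z_0$ and obeys
$$z_{k+1}=\bar Az_k+\bar Cu_k+\begin{bmatrix}w_k\\ \theta_k\end{bmatrix},\qquad 0\le k<N. \tag{1}$$
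The matrices are known. The input sequence is $\mathbf u\in\mathbb U$, the behavior of the other agents is $\boldsymbol\theta\in\mathbb T$, and the disturbance sequence is $\mathbf w\in\mathcal W^N$.

**Assumption 1 (Independence).** The law of $\mathbf w$ is an unknown product $P=\mathcal P_0\otimes\dots\otimes\mathcal P_{N-1}$.

The data are $M$ independent sequences $\mathbf w^1,\dots,\mathbf w^M$ with law $P$. We call $(w_k^1,\dots,w_k^M)$ *column $k$*. The *recombined law* is
$$\hat P=\hat{\mathcal P}_0\otimes\dots\otimes\hat{\mathcal P}_{N-1},\qquad \hat{\mathcal P}_k=\frac1M\sum_{i=1}^M\delta_{w_k^i}.$$
The columns are independent, so $\mathbb E\hat Pf=Pf$.

### B. STL specifications

The robustness of an STL formula is obtained from the values of its predicate functions along the trajectory by negations, minima and maxima. Let $\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)\in\mathbb R$ be the robustness minus the required level $r_0$. A violation is the event $\varrho<0$. Two disturbance sequences are *neighbors* if they differ in at most one time step.

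**Assumption 2 (Bounded influence).** For a known $b>0$, all $\mathbf u,\boldsymbol\theta$, and all neighbors $\mathbf w,\mathbf w'$,
$$|\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)-\varrho(\mathbf u,\mathbf w',\boldsymbol\theta)|\le b.$$

**Proposition 1 (Influence of one disturbance).** *If the predicate functions are $L$-Lipschitz and $\mathcal W$ is bounded, Assumption 2 holds with $b=L\operatorname{diam}(\mathcal W)\max_{0\le i<N}\|\bar A^i\|$.*

*Proof.* Changing $w_l$ moves $z_k$, for $k>l$, by at most $\|\bar A^{k-l-1}\|\operatorname{diam}(\mathcal W)$. Each predicate value thus moves by at most $b$. Negations, minima and maxima preserve this bound. ∎

**Remark 1.** Our upper bounds use the dynamics and the formula only through Assumption 2. For unbounded disturbances, suppose it is known that $P\{\max_k\|w_k\|>R_0\}\le\varepsilon_0$. The light-tail assumption of [1], with known constants, gives such a bound. Projecting each $w_k$ onto the ball of radius $R_0$ inside $\varrho$ makes Proposition 1 applicable, and changes every violation probability by at most $\varepsilon_0$.

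## III. Chance-constrained program

For a margin $\delta\ge0$, define
$$V_\delta(\mathbf u,\boldsymbol\theta)=P\{\varrho(\mathbf u,\mathbf w,\boldsymbol\theta)<\delta\},\qquad \mathbb F(\varepsilon,\delta)=\{\mathbf u\in\mathbb U: V_\delta(\mathbf u,\boldsymbol\theta)\le\varepsilon\ \ \forall\boldsymbol\theta\in\mathbb T\}.$$
The chance-constrained program of [1] minimizes a cost $J(\mathbf u)$ over $\mathbb F(\varepsilon,0)$. We seek a set $\hat{\mathbb F}$, computed from the data, such that
$$\mathbb F((1-\eta)\varepsilon,\delta)\subseteq\hat{\mathbb F}\subseteq\mathbb F(\varepsilon,0). \tag{2}$$
The right inclusion gives safety, and the left one limits conservatism. Throughout,
$$m=\lfloor\delta/b\rfloor+1,\qquad \Lambda_m(\alpha)=m(\alpha^{-1/m}-1).$$
As $m$ grows, $\Lambda_m(\alpha)$ decreases from $1/\alpha-1$ to $\log(1/\alpha)$.

### A. Hypercontractivity of recombination

For $K>1$, call a positive function $f$ *$K$-regular* if $f(\mathbf w)\le Kf(\mathbf w')$ for all neighbors. Put $\ell(K)=(K-1)/\log K$. The next two lemmas concern one coordinate. They compare a change of norm and a sampling error with the same variance.

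**Lemma 1.** *Let $0\le g\le K$ have mean $1$ and variance $\sigma^2$ under $\mu$. If $0<\kappa\le1/4$ and $\kappa\log K\le1/4$, then*
$$\mu g^{1+\kappa}\ge e^{\kappa\sigma^2/(2\ell(K))},\qquad \mu g^{1-\kappa}\le e^{-\kappa\sigma^2/(4\ell(K))}.$$

*Proof.* Let $\psi(x)=x\log x-x+1$. For $0\le x\le K$, Taylor's formula gives
$$\psi(x)\ge(x-1)^2\int_0^1\frac{1-t}{1+t(K-1)}\,dt\ge\frac{(x-1)^2}{2\ell(K)}.$$
The last step is Chebyshev's integral inequality for two decreasing functions. Hence $\mu(g\log g)=\mu\psi(g)\ge\sigma^2/(2\ell(K))$. Jensen's inequality under $g\,d\mu$ gives $\mu g^{1+\kappa}\ge e^{\kappa\mu(g\log g)}$, which proves the first claim.

The function $1+(1-\kappa)(x-1)-x^{1-\kappa}$ and its derivative vanish at $1$. On $(0,K]$, its second derivative is $\kappa(1-\kappa)x^{-1-\kappa}\ge\frac\kappa2\psi''(x)$. It therefore dominates $\frac\kappa2\psi$. Integration gives $\mu g^{1-\kappa}\le1-\frac\kappa2\mu\psi(g)$, and the second claim follows. ∎

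**Lemma 2.** *Let $g>0$ have mean $1$ and variance $\sigma^2$, with $\sup g\le K\inf g$. Let $\bar g$ be the average of $M$ independent copies $g_1,\dots,g_M$. If $s\ge1$ is an integer and $M\ge8(s+2)K$, then*
$$\mathbb E\bar g^{\,\pm s}\le e^{s(s+1)\sigma^2/M}.$$

*Proof.* Put $c=\inf g$. Then $c\le1$, $g\le Kc$ and $\sigma^2\le Kc$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\bar g^{\,s}\le\mathbb Ee^{s(\bar g-1)}\le(1+s^2\sigma^2/M^2)^M\le e^{s^2\sigma^2/M}.$$

For the negative moments, let $I_t=\mathbb E\bar g^{-t}$ and $S=g_2+\dots+g_M$. For $1\le t\le s+1$, symmetry, independence and the mean value theorem give
$$I_t-I_{t-1}=\mathbb E\Big[(1-g_1)\Big(\bar g^{-t}-\big(\tfrac{1+S}M\big)^{-t}\Big)\Big]\le\frac{t\sigma^2}M\,\mathbb E\big(\tfrac{c+S}M\big)^{-t-1}.$$
We have $\bar g\le(1+K/M)(c+S)/M$ and $(1+K/M)^{t+1}\le e^{1/8}\le8/7$. Thus
$$I_t-I_{t-1}\le\frac{8t\sigma^2}{7M}I_{t+1}. \tag{3}$$
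Since $\bar g\ge c$, also $\sigma^2I_{t+1}\le KI_t$. The right side of (3) is then at most $I_t/7$, so $I_t\le\frac76I_{t-1}$ for $t\le s+1$. For $t\le s$, insert $I_{t+1}\le\frac{49}{36}I_{t-1}$ into (3) to obtain $I_t\le(1+2t\sigma^2/M)I_{t-1}$. Multiplying over $t=1,\dots,s$ completes the proof. ∎

**Theorem 1 (Two-sided hypercontractivity).** *Let Assumption 1 hold and let $s\ge2$ be an integer. Suppose that*
$$0<\kappa\le\tfrac14,\qquad\kappa\log K\le\tfrac14,\qquad M\ge4(s+2)\ell(K)/\kappa. \tag{4}$$
*Then every $K$-regular $f$ satisfies*
$$[\hat Pf]_s\le\|f\|_{1+\kappa},\qquad[\hat Pf]_{-s}\ge\|f\|_{1-\kappa}. \tag{5}$$
*If also $0<\alpha\le f\le1$ and $\tau>0$, then each of the events $\hat Pf\ge e^\tau Pf$ and $\hat Pf\le e^{-\tau}Pf$ has probability at most*
$$\exp\Big(-s\Big(\tau-\frac\kappa{1-\kappa}\log\frac1\alpha\Big)\Big). \tag{6}$$

*Proof.* Let $N=1$ and normalize $Pf=1$. We have $\ell(K)/\kappa\ge4\max\{1,K-1\}\ge2K$, so Lemma 2 applies. By (4), $(s+1)\sigma^2/M\le\kappa\sigma^2/(4\ell(K))$. Lemmas 1 and 2 now give (5).

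For the induction we use Minkowski's inequalities for a positive random function $g$:
$$\big[\|g\|_p\big]_s\le\big\|[g]_s\big\|_p,\qquad\big[\|g\|_p\big]_{-s}\ge\big\|[g]_{-s}\big\|_p\qquad(0<p\le s). \tag{7}$$
They follow from the convexity of $[\cdot]_{s/p}$ and the concavity of $[\cdot]_{-s/p}$, applied to the integral of $g^p$.

Let $g(w_0)$ be the integral of $f(w_0,\cdot)$ under $\hat{\mathcal P}_1\otimes\dots\otimes\hat{\mathcal P}_{N-1}$. This function is $K$-regular and independent of column $0$. Apply the case $N=1$ conditionally on the other columns, then (7), and then the induction hypothesis for each $w_0$:
$$[\hat Pf]_s\le\big[\|g\|_{1+\kappa}\big]_s\le\big\|[g]_s\big\|_{1+\kappa}\le\|f\|_{1+\kappa}.$$
With $-s$ and $1-\kappa$, the same three steps hold in the opposite direction. This proves (5).

If $\alpha\le f\le1$, then
$$\|f\|_{1+\kappa}\le(Pf)^{1/(1+\kappa)}\le\alpha^{-\kappa}Pf,\qquad\|f\|_{1-\kappa}\ge(Pf)^{1/(1-\kappa)}\ge\alpha^{\kappa/(1-\kappa)}Pf.$$
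Markov's inequality for $(\hat Pf)^{\pm s}$ yields (6). ∎

**Corollary 1.** *Let $\tau,\alpha\in(0,1/4]$ and $\beta_0\in(0,1)$. Set*
$$K=\alpha^{-1/m},\qquad\kappa=\frac{\tau}{2\log(1/\alpha)},\qquad s=\Big\lceil\frac{5}{2\tau}\log\frac2{\beta_0}\Big\rceil.$$
*If $M\ge20\tau^{-2}\Lambda_m(\alpha)\log(3/\beta_0)$, then (4) holds, and (6) is at most $e^{-2s\tau/5}\le\beta_0/2$.*

*Proof.* Both $\kappa$ and $\kappa\log K$ are at most $1/8$. Moreover, $\ell(K)/\kappa=2\Lambda_m(\alpha)/\tau$ and $s+2\le\frac5{2\tau}\log(3/\beta_0)$. Finally, $\frac{\kappa}{1-\kappa}\log(1/\alpha)\le4\tau/7$. ∎

### B. Expectation-constrained program

The indicator of a violation is not regular, so we replace it by a geometric staircase. Set
$$\tau=\eta/4,\qquad\alpha=\tau\varepsilon,\qquad d(x)=\#\{i\in\{0,\dots,m-1\}:x\ge ib\},\qquad\phi(x)=\alpha^{d(x)/m}.$$
The function $\phi$ is nonincreasing, takes values in $[\alpha,1]$, and satisfies
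$$\mathbf 1\{x<0\}\le\phi(x)\le\mathbf 1\{x<\delta\}+\alpha. \tag{8}$$
A change of at most $b$ in $x$ changes $d(x)$ by at most one. Hence $\phi(\varrho-c)$ is $\alpha^{-1/m}$-regular in $\mathbf w$ for every constant $c$. We also record that $e^\tau\le1/(1-\tau)$ implies
$$e^\tau(1-2\tau)\le1-\tau,\qquad e^\tau(1-3\tau)\le1-2\tau. \tag{9}$$

A *$\gamma$-net* is a subset of $\mathbb U\times\mathbb T$ such that every function $\varrho(\mathbf u,\cdot,\boldsymbol\theta)$ is uniformly within $\gamma$ of the function of some member. A finite $\mathbb U\times\mathbb T$ is its own $0$-net. Consider the ECP
$$\min_{\mathbf u\in\mathbb U}J(\mathbf u)\quad\text{s.t.}\quad\hat P\,\phi\big(\varrho(\mathbf u,\cdot,\boldsymbol\theta)-2\gamma\big)\le(1-\eta/2)\varepsilon\quad\forall\boldsymbol\theta\in\mathbb T. \tag{10}$$

**Theorem 2 (Data-driven ECP).** *Let Assumptions 1 and 2 hold, let $\varepsilon,\eta,\beta\in(0,1)$, and suppose there is a $\gamma$-net of size $n$. If*
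$$M\ge\frac{320}{\eta^2}\,\Lambda_m\Big(\frac{\eta\varepsilon}4\Big)\log\frac{3n}\beta, \tag{11}$$
*then, with probability at least $1-\beta$, the feasible set $\hat{\mathbb F}$ of (10) satisfies*
$$\mathbb F((1-\eta)\varepsilon,\delta+4\gamma)\subseteq\hat{\mathbb F}\subseteq\mathbb F(\varepsilon,0).$$

*Proof.* Use Corollary 1 with $\beta_0=\beta/n$. With probability at least $1-\beta$, every function $\varrho'$ from the net satisfies
$$P\phi(\varrho'-\gamma)\le e^\tau\hat P\phi(\varrho'-\gamma),\qquad\hat P\phi(\varrho'-3\gamma)\le e^\tau P\phi(\varrho'-3\gamma).$$
Given any pair, choose $\varrho'$ within $\gamma$ of its function $\varrho$. Monotonicity of $\phi$ and (8) give
$$e^{-\tau}V_0\le\hat P\phi(\varrho-2\gamma)\le e^\tau(V_{\delta+4\gamma}+\alpha).$$
The threshold in (10) is $(1-2\tau)\varepsilon$, so (9) gives both inclusions. ∎

**Remark 2.** Suppose $\mathbb U\times\mathbb T$ lies in a ball of radius $R_1$ in $\mathbb R^D$, and $\varrho$ is $L'$-Lipschitz in $(\mathbf u,\boldsymbol\theta)$. Then one can take $\log n\le D\log(1+2L'R_1/\gamma)$. The horizon, the state dimension and the formula enter (11) only through $b$ and $n$.

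**Remark 3.** The integral in (10) can be approximated by simulation, drawing one entry independently from each column. Plain Monte Carlo still needs at least order $1/\varepsilon$ simulated runs, but these require no further measurements.

## IV. Optimal sample size

We now take $|\mathbb U||\mathbb T|\le n$. A procedure *succeeds* if it returns an input in $\mathbb F(\varepsilon,0)$ that costs no more than any input in $\mathbb F((1-\eta)\varepsilon,\delta)$. If the latter set is empty, declaring infeasibility also counts as success. Any set satisfying (2) yields a successful answer.

Let $M^\star$ be the least $M$ such that every instance satisfying Assumption 2 admits a procedure that succeeds with probability at least $1-\beta$ under every product law. This is a worst case over horizons, dimensions and formulas. In this section,
$$\varepsilon\le0.02,\qquad\eta\le\tfrac12,\qquad\beta\le\tfrac18,\qquad H=\log\frac1\varepsilon,\qquad B=\log\frac n\beta .$$

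### A. Lower bound

**Theorem 3 (Necessary sample size).** *For every $\delta\ge0$ and $n\ge1$,*
$$M^\star\ge\frac B2\max\Big\{\frac{\varepsilon^{-1/m}-1}m,\ \frac H{9\eta^2}\Big\}.$$
*This holds already for integrators with i.i.d. disturbances and an invariance specification with affine predicates.*

*Proof.* Let $x_{k+1}=x_k+u_k+w_k$ in $\mathbb R^n$, with $x_0=0$ and $\mathcal W=\{0,b\}^n$. The set $\mathbb T$ is a singleton. For some $c\ge0$, the formula requires all coordinates to stay below $c+r_0$ at all times. Candidate $i$ constantly applies $0$ to coordinate $i$ and $-b$ to the others. For this candidate $\varrho=c-\sum_k(w_k)_i$, so Assumption 2 holds.

All disturbance entries are independent. In a *good* coordinate they equal $b$ with probability $p$, and in a *bad* one with probability $p'$. We will choose the parameters so that
$$\Pr\{b\operatorname{Bin}(N,p')>c\}>\varepsilon,\qquad\Pr\{b\operatorname{Bin}(N,p)>c-\delta\}\le(1-\eta)\varepsilon. \tag{12}$$
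If all coordinates are bad, the only successful answer is infeasibility. Some candidate $i$ is therefore returned with probability at most $\beta/n$. If only coordinate $i$ is good, it must be returned with probability at least $1-\beta$. Let $\mathcal D=N\,\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))$. The data-processing inequality gives
$$M\mathcal D\ge(1-\beta)B-\log2\ge B/2.$$

For the first term, take $N=m$, $c=\delta$, $p=0$ and $p'>\varepsilon^{1/m}$. Since $(m-1)b\le\delta<mb$, (12) holds. Also $\mathcal D=-m\log(1-p')\le mp'/(1-p')$. Let $p'\downarrow\varepsilon^{1/m}$.

For the second term, let $\bar\Phi$ be the standard normal tail, and define $z>2$ by $\bar\Phi(z)=\varepsilon$. Mills' inequality gives $\bar\Phi(z)\ge e^{-z^2}$ for $z\ge2$, so $z^2\ge H$. Take
$$p=\frac12,\qquad p'=\frac12+\frac{3\eta}{2z\sqrt N},\qquad c=\frac b2\Big(N+\big(z+\tfrac{2\eta}z\big)\sqrt N\Big).$$
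As $N\to\infty$, the probabilities in (12) converge to $\bar\Phi(z-\eta/z)>\varepsilon$ and to $\bar\Phi(z+2\eta/z)\le e^{-2\eta}\varepsilon<(1-\eta)\varepsilon$. Meanwhile $\mathcal D\to9\eta^2/(2z^2)$. For large $N$, (12) holds and $\mathcal D\le9\eta^2/H$. ∎

**Remark 4.** Neither assumption can be dropped. Without a bound on the influence, one can take $b>\delta$, so that $m=1$. Without independence, let all $m$ disturbances of a bad coordinate in the first construction equal $b$ together, with probability just above $\varepsilon$. In both cases, order $B/\varepsilon$ trajectories are needed for every margin.

### B. Matching upper bound

For fixed $\eta$, Theorems 2 and 3 differ by a factor of up to order $m^2$. We remove it by a dichotomy. If the violation probability grows quickly with the margin, a coarse use of Theorem 1 detects it. If it grows slowly, large single-step ratios are unlikely along violating trajectories, and fewer samples suffice. The next lemma treats slow growth. Its proof follows a random path through the data, in the manner of Rosenbluth sampling [19].

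**Lemma 3.** *For each $\zeta\in(0,1/10]$ there is a constant $C_\zeta$ with the following property under Assumption 1. Let $d:\mathcal W^N\to\mathbb N_0$ differ by at most one between neighbors, and put $p_i=P\{d\le i\}$. Suppose that integers $a\ge0$, $q\ge1$ and reals $R\ge2$, $t\ge\zeta$ satisfy*
$$p_a\ge\varepsilon,\qquad p_{a+q}\le\zeta e^{-t}R^qp_a. \tag{13}$$
*If $M\ge C_\zeta\big(\frac{HR}{t\log R}+tR\big)$, then*
$$\mathbb E\min\Big\{1,\frac{\hat P\{d<a+q\}}{e^{-t}p_a}\Big\}\ge1-4\zeta.$$

*Proof.* Define
$$F=R^{-(d-a)_+}\mathbf 1\{d<a+q\},\qquad G=R^{-q}\mathbf 1\{d\le a+q\}.$$
Then $PF\ge p_a$ and $PG\le\zeta e^{-t}PF$. For neighbors, $F(\mathbf w)\le R(F(\mathbf w')+G(\mathbf w'))$.

*Step 1: the tilted law.* Let $F_k$ and $G_k$ be obtained by integrating out $w_k,\dots,w_{N-1}$ under $P$. For a history $h=(w_0,\dots,w_{k-1})$ with $F_k(h)>0$, put $r_k=F_{k+1}(h,\cdot)/F_k(h)$. This function has mean one under $\mathcal P_k$, and we denote its variance by $\sigma_k^2$. The law $d\nu=F\,dP/PF$ has transition kernels $r_k\,d\mathcal P_k$. Set
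$$S_k=\sum_{l<k}\sigma_l^2,\qquad\kappa=\frac1{4\log(2R)},\qquad v=32R\Big(\kappa H+t+\log\frac1\zeta\Big).$$
Let $T$ be the first $k<N$ at which $G_k>F_k$ or $S_k>v$, with $T=N$ if there is none.

Integrating the neighbor inequality gives $F_{k+1}\le R(F_k+G_k)$ everywhere. For $k<T$, it follows that $r_k\le2R$ and $\sigma_k^2\le2R$. In particular, $S_T\le v+2R\le2v$.

Optional stopping gives $\nu\{G_T>F_T\}\le PG/PF\le\zeta e^{-t}$. For $k<T$, Lemma 1 gives $\mathcal P_kr_k^{1-\kappa}\le e^{-\sigma_k^2/(32R)}$. Thus $(F_k/PF)^{-\kappa}e^{S_k/(32R)}$, stopped at $T$, is a $\nu$-supermartingale. Since $F_T/PF\le e^H$, Markov's inequality gives $\nu\{S_T>v\}\le\zeta e^{-t}$. Therefore
$$\nu\{T<N\}\le2\zeta e^{-t}. \tag{14}$$

*Step 2: a path through the data.* Starting from the empty history, proceed as follows at each $k<N$.

- If $T=k$, halt with type I.
- Otherwise compute $\bar r_k=\hat{\mathcal P}_kr_k$. If $\bar r_k<1/2$, halt with type II.
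- Otherwise draw $w_k$ from $r_k\,d\hat{\mathcal P}_k/\bar r_k$.

Let $\Pi$ be the product of the $\bar r_k$ over completed steps. Consider a reachable history of length $k$. Its probability given the data, multiplied by $\bar r_0\cdots\bar r_{k-1}$, equals its $\hat P$-probability multiplied by $F_k/PF$. Using also $\mathbb E\hat P=P$ and (14), we get
$$\mathbb E[\Pi;\text{no halt}\mid\text{data}]\le\frac{\hat PF}{PF},\qquad\mathbb E[\Pi;\text{type I}]\le2\zeta e^{-t}. \tag{15}$$

*Step 3: the remaining failures.* Since $t\ge\zeta$, a large $C_\zeta$ makes $v/(tM)$, $tR/M$ and $R/M$ as small as we wish. Column $k$ is independent of the path before step $k$. Conditionally on that path, $\bar r_k$ is a sample mean, and its fourth central moment is at most
$$3\sigma_k^4/M^2+4R^2\sigma_k^2/M^3\le8R\sigma_k^2/M^2 .$$
Applying Markov's inequality and summing over $k<T$ gives $\Pr\{\text{type II}\}\le256Rv/M^2\le\zeta$.

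Let $s=2\zeta^{-1}\log(1/\zeta)$. For some constant $c_s>0$, we have $x^{-s}\le1-s(x-1)+c_s(x-1)^2$ when $x\ge1/2$. The right side exceeds $1$ when $x<1/2$. So the factor contributed by step $k$ to $\Pi^{-s}$ has conditional mean at most $e^{c_s\sigma_k^2/M}$. The variances along the path sum to at most $2v$, so $\mathbb E\Pi^{-s}\le e^{2c_sv/M}$. Hence
$$\Pr\{\Pi<e^{-t}\}\le e^{-st+2c_sv/M}\le e^{-st/2}\le\zeta.$$

By (15), a type I halt with $\Pi\ge e^{-t}$ has probability at most $2\zeta$. The event $\mathcal E=\{\text{no halt},\ \Pi\ge e^{-t}\}$ therefore has probability at least $1-4\zeta$. Again by (15), $\min\{1,e^t\hat PF/PF\}\ge\Pr\{\mathcal E\mid\text{data}\}$. The claim follows from $F\le\mathbf 1\{d<a+q\}$ and $PF\ge p_a$. ∎

**Theorem 4 (Minimax sample size).** *There is a constant $C_\eta$, depending only on $\eta$, such that*
$$M^\star\le C_\eta\Big[\Big(\frac{\varepsilon^{-1/m}}m+H\Big)B+\varepsilon^{-1/m}\Big].$$
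*This many trajectories suffice to obtain (2) with probability at least $1-\beta$. Consequently, if $B\ge m$ or $m\ge H/\log H$, then*
$$M^\star=\Theta_\eta\Big(\Big(\frac{\varepsilon^{-1/m}}m+\log\frac1\varepsilon\Big)\log\frac n\beta\Big).$$

*Proof.* Put $K=\varepsilon^{-1/m}$, so that $H=m\log K$, and let $\zeta=\eta/10$. If $m$ or $K$ is bounded by a constant depending on $\eta$, then $\Lambda_m(\eta\varepsilon/4)=O_\eta(K/m+H)$, and Theorem 2 suffices. We may thus assume that both are sufficiently large. In particular, $\log K\ge192$.

Fix a pair $(\mathbf u,\boldsymbol\theta)$. Write $d$ for the function $d(\varrho(\mathbf u,\cdot,\boldsymbol\theta))$, and let $p_i=P\{d\le i\}$. Call the pair *safe* if $p_{m-1}\le(1-\eta)\varepsilon$, and *unsafe* if $p_0>\varepsilon$. We construct a rule that accepts a safe pair and rejects an unsafe pair, each with error probability at most $\beta/n$. Since $p_0=V_0$ and $p_{m-1}\le V_\delta$, the inputs all of whose pairs are accepted then satisfy (2) with probability at least $1-\beta$. A pair is accepted if it passes both of the following tests.

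*Test 1.* Let $K_1=e^{192}K$ and $f=\min\{1,\varepsilon K_1^{m-d}\}$. The pair passes if $\hat Pf<2\varepsilon e^m$.

The function $f$ is $K_1$-regular with values in $[\varepsilon,1]$. Take $\kappa=1/(4\log K_1)$ and $s=2+\lceil2B/m\rceil$. Condition (4) then needs $O(K+KB/m)$ trajectories, and $\kappa H/(1-\kappa)\le m/3$. By (6), each of the events $\hat Pf\ge e^mPf$ and $\hat Pf\le e^{-m}Pf$ has probability at most $e^{-2sm/3}\le\beta/(2n)$. Up to this error, a safe pair passes, since it has $Pf\le2\varepsilon$. Likewise, a pair with $Pf\ge\varepsilon e^{3m}$ fails.

*Test 2.* Form $\lceil8\eta^{-2}\log(2n/\beta)\rceil$ disjoint batches of trajectories. The size of each is a large multiple, depending on $\eta$, of $K/m+H$. On each batch, compute $Y=\min\{1,\hat P\{d<m\}/\varepsilon\}$ from that batch's recombined law. The pair passes if the average of $Y$ is at most $1-3\eta/4$.

A safe pair has $\mathbb EY\le1-\eta$. By Hoeffding's inequality, it fails with probability at most $\beta/(2n)$. The same inequality shows that a pair with $\mathbb EY\ge1-\eta/2$ passes with probability at most $\beta/(2n)$.

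It remains to prove $\mathbb EY\ge1-\eta/2$ for an unsafe pair with $Pf<\varepsilon e^{3m}$. For such a pair, Markov's inequality gives
$$p_i\le\varepsilon e^{3m}\max\{1,K_1^ie^{-192m}\}. \tag{16}$$
We will find parameters satisfying (13), together with
$$a+q\le m,\qquad e^{-t}p_a\ge e^{-\zeta}\varepsilon,\qquad\frac{HR}{t\log R}+tR=O_\eta\Big(\frac Km+H\Big). \tag{17}$$
Lemma 3 then yields $\mathbb EY\ge e^{-\zeta}(1-4\zeta)\ge1-\eta/2$.

*Case 1: $8m\le\log K$.* Take $(a,q,R,t)=(0,1,K/m^2,\zeta)$. By (16), $p_1\le\varepsilon Ke^{-5m}$, which gives (13) for large $m$. Since $R\ge\sqrt K$, we have $HR/\log R\le2K/m$, and (17) follows.

In the other cases $8m>\log K$. Put $q=\lceil40m/\log K\rceil$. Then $q\le48m/\log K\le m/4$ and $K_1^{2q}\le K^{4q}\le e^{192m}$. By (16), $p_{2q}\le\varepsilon e^{3m}$.

*Case 2: $p_q\le e^q\varepsilon$.* Take $a=0$, $R=e^2/\zeta$ and $t=\zeta$. Then $\zeta e^{-t}R^q\ge e^q$, which gives (13). Since $R$ and $t$ depend only on $\eta$, (17) holds.

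*Case 3: $p_q>e^q\varepsilon$.* Take $a=q$, $R=K^{1/10}$ and $t=\min\{q,R\}$. Then $\zeta e^{-t}R^q\ge\zeta e^{4m-m/4}\ge e^{3m}$, which gives (13). Also $e^{-t}p_q\ge\varepsilon$. Finally, for large $K$,
$$\frac{HR}t+tR\le H+\frac{HR}q+R^2\le H+R\log^2K+R^2\le H+\sqrt K .$$
Since $\sqrt K\le K/m+m\le K/m+H$, (17) holds. This proves the upper bound.

If $B\ge m$, then $K\le KB/m$. If $m\ge H/\log H$, then $K\le H$. In both cases the term $\varepsilon^{-1/m}$ is absorbed, and Theorem 3 gives the matching lower bound. ∎

For fixed $m$ and $\eta$, the two theorems give $M^\star=\Theta(\varepsilon^{-1/m}\log(n/\beta))$ with no condition relating $B$ and $m$.

## V. Feedback against reactive agents

Let $u_k\in\mathcal U$ and $\theta_k\in\mathcal T$ range over finite sets, and put $n=(|\mathcal U||\mathcal T|)^N$. At time $k$, a policy $\pi$ selects $u_k$ from the history $h_k=(u_l,\theta_l,w_l)_{l<k}$. By (1), this history can be recovered from the states and inputs. The other agents then select $\theta_k$, knowing $h_k$ and $u_k$. Finally, $w_k$ is drawn. Let $V_\delta(\pi)$ be the supremum of $P\{\varrho<\delta\}$ over all strategies of the other agents.

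Policies and strategies may be discontinuous, so the closed-loop robustness need not have bounded influence. We still need Assumption 2 only for fixed action sequences. With $\phi$ from Section III-B, define
$$\hat Q_N=\phi(\varrho),\qquad\hat Q_k(h)=\min_{u\in\mathcal U}\max_{\theta\in\mathcal T}\frac1M\sum_{i=1}^M\hat Q_{k+1}(h,u,\theta,w_k^i). \tag{18}$$
Let $\hat\pi$ select the first minimizer in a fixed ordering of $\mathcal U$.

**Theorem 5 (Data-driven feedback).** *Let Assumptions 1 and 2 hold, let $\varepsilon,\eta,\beta\in(0,1)$, and suppose that*
$$M\ge\frac{320}{\eta^2}\,\Lambda_m\Big(\frac{\eta\varepsilon}4\Big)\Big(N\log(|\mathcal U||\mathcal T|)+\log\frac{12}{\beta\eta\varepsilon}\Big).$$
*With probability at least $1-\beta$, both of the following hold.*

1. *If $\hat Q_0\le(1-\eta/2)\varepsilon$, then $V_0(\hat\pi)\le\varepsilon$.*
2. *If some policy has $V_\delta(\pi)\le(1-\eta)\varepsilon$, then $\hat Q_0\le(1-\eta/2)\varepsilon$.*

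*Proof.* Take $K,\kappa,s$ from Corollary 1 with $\beta_0=\alpha\beta/n$, and note that $\alpha^{-\kappa}=e^{\tau/2}$. Averages, minima and maxima preserve regularity. Thus $g_k=\hat Q_{k+1}(h_k,u_k,\theta_k,\cdot)$ is $K$-regular and takes values in $[\alpha,1]$. For fixed arguments, it depends only on the columns after $k$.

*Part 1.* For fixed sequences $(\mathbf u,\boldsymbol\theta,\mathbf w)$, define
$$\Pi=\prod_{k<N}\frac{\|g_k\|_{1-\kappa}}{\hat{\mathcal P}_kg_k},\qquad Z=\prod_{k<N}\frac{g_k(w_k)}{\|g_k\|_{1-\kappa}}.$$
Integrate the columns in the order $0,1,\dots,N-1$, using the one-coordinate case of (5) each time. This gives $\mathbb E\Pi^s\le1$.

Let $\mathcal B$ be the set of $\mathbf w$ for which $\Pi>e^{2\tau/5}$ for at least one of the $n$ action sequences. Then $\mathbb EP(\mathcal B)\le ne^{-2s\tau/5}\le\alpha\beta/2$. Hence $P(\mathcal B)\le\alpha$ with probability at least $1-\beta/2$.

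Fix such data, and let $\hat\pi$ play against any strategy. Along the play, $\hat{\mathcal P}_kg_k\le\hat Q_k(h_k)$ and $g_k(w_k)=\hat Q_{k+1}(h_{k+1})$. Telescoping gives $\hat Q_N\le\hat Q_0\Pi Z$. Each $g_k$ is determined before $w_k$ is drawn, so $PZ^{1-\kappa}=1$. A violation has $\hat Q_N=1$, and outside $\mathcal B$ it forces $Z\ge e^{-2\tau/5}/\hat Q_0$. Markov's inequality and $\hat Q_0\ge\alpha$ give
$$V_0(\hat\pi)\le\big(e^{2\tau/5}\hat Q_0\big)^{1-\kappa}+\alpha\le e^\tau\hat Q_0+\alpha.$$
Part 1 now follows from (9).

*Part 2.* Put $p=1+\kappa$. Let $Q_k$ solve (18) with the true laws $\mathcal P_k$ and terminal value $\phi(\varrho)^p$. We claim that for every fixed history,
$$[\hat Q_k(h)]_s\le|\mathcal T|^{(N-k)/s}Q_k(h)^{1/p}.$$
This is clear for $k=N$. For $k<N$, let $u$ attain the minimum in $Q_k(h)$. Bounding the maximum over $\theta$ by a sum, and using (5) and (7), gives
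$$\mathbb E\hat Q_k(h)^s\le\sum_{\theta\in\mathcal T}\Big\|\big[\hat Q_{k+1}(h,u,\theta,\cdot)\big]_s\Big\|_p^s\le|\mathcal T|^{N-k}Q_k(h)^{s/p},$$
where the last step is the induction hypothesis. This proves the claim.

Since $Q_0\ge\alpha^p$, we have $Q_0^{1/p}\le e^{\tau/2}Q_0$. Therefore $\Pr\{\hat Q_0>e^\tau Q_0\}\le ne^{-s\tau/2}\le\beta/2$. Against any policy $\pi$, the agents can make $Q_k(h_k)$ a submartingale by always maximizing. Hence (8) gives $Q_0\le V_\delta(\pi)+\alpha$. Part 2 follows from (9). ∎

**Remark 5.** A budget $J(\mathbf u)\le J_0$ can be imposed by restricting the minimum in (18) to inputs that can be continued within the budget. The proof is unchanged, with part 2 referring to policies that respect the budget. The exponent $1/m$ cannot be improved, because Theorem 3 applies even with a single input. In general, evaluating (18) takes time exponential in $N$.

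## VI. Case studies

### A. Certifying a risk of $10^{-9}$

Take $\varepsilon=10^{-9}$, $\eta=1/2$, $\beta=10^{-3}$ and $n=1$. Validation by counting failures needs about $6.9\times10^9$ trajectories, even if none fails. Evaluating (11) and rounding up gives the following sufficient sizes.

| Margin $\delta$ | $2b$ | $5b$ | $11b$ | $23b$ |
|---|---|---|---|---|
| Trajectories $M$ | $6.2\times10^7$ | $2.7\times10^6$ | $7.0\times10^5$ | $4.0\times10^5$ |

The constant in Theorem 4 is far larger. That theorem identifies the optimal order, while Theorem 2 gives the usable numbers.

### B. Finely sampled dynamics

Let $x_{k+1}=x_k+w_k$ with $|w_k|\le N^{-1/2}$, which models a fixed duration sampled $N$ times. For $1$-Lipschitz predicates, $b=2N^{-1/2}$. A margin of $2N^{-1/2}\log(1/\varepsilon)$ then makes (11) logarithmic in $1/\varepsilon$ for every formula. This margin vanishes as $N\to\infty$.

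The CoM tightening need not vanish. Let $w_k=\pm N^{-1/2}$ with equal probabilities, let the decision be $x_0$, and require that eventually $x\ge r_0$. Every $x_0\ge0$ is feasible, and (10) with $\gamma=0$ accepts every $x_0\ge\delta$. Doob's inequality gives $P\varrho\le x_0+2$. The function $(x_N-x_0)/\sqrt N$ is $1$-Lipschitz in $\mathbf w$. So for any valid concentration function $h$, the tightening $\sqrt N\,h^{-1}(\varepsilon)$ of [1] is at least the $(1-\varepsilon)$-quantile of $|x_N-x_0|$. For $\varepsilon=10^{-9}$ and large $N$, this quantile exceeds $6$. The CoM program thus demands $x_0>4$, even with infinite data.

In contrast, if a single disturbance can use up the whole available margin, then $m=1$. Theorem 3 shows that order $1/\varepsilon$ is then unavoidable in the worst case.

## VII. Conclusions

For independent disturbances of bounded influence, the data needed for rare-event synthesis are governed by the number $m$ of time steps required to overcome the robustness margin. The optimal exponent is $1/m$, and the sample size levels off at order $\log(1/\varepsilon)$. No concentration function is needed. For finite action sets, the exponent persists under feedback against reactive agents.

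When $\log(n/\beta)<m<H/\log H$, our bounds can still differ by a factor of up to order $m$. Closing this gap, allowing weak dependence over time, and solving (10) efficiently for fragments of STL remain open.
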